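\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\normal}{\mathsf{N}}
\newcommand{\est}{\widehat{\theta}}
\newcommand{\bayes}{\widehat{\theta}_{\mathsf{B}}}
\newcommand{\Train}{\mathsf{Train}}
\newcommand{\Pred}{\mathsf{Pred}_\Sigma}
\newcommand{\Cost}{\mathsf{Cost}_\Sigma}
\newcommand{\J}{\mathsf{J}_\pi}
\newcommand{\V}{\mathsf{V}_\pi}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\de}{\mathrm{d}}

\title{Why Does the Prior Set the Memorization Threshold?\\ One Projection Suffices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cheng and Barber showed that, in an overparameterized Bayesian linear model, the Fisher information and the variance of the prior determine when memorization is necessary and when overfitting is harmful. We give a short, self-contained proof of their result, including its sharpness at low and high noise. The residual of the Bayes estimator is an orthogonal projection of the noise. Both bounds follow from one chain of three subspaces, and both limits follow from Pythagoras' theorem and elementary convergence theorems. The proof uses neither Tweedie's formula, nor Stam's inequality, nor the variational formula for Fisher information.
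\end{abstract}

\section{Introduction}

When must a good predictor memorize its training data, and when does memorizing hurt? \citet{CB26} study this question for the linear model
\[
y=X\theta+\eps,\qquad \theta\sim\pi,\qquad \eps\sim\normal(0,\sigma^2I_n),
\]
with a centered prior $\pi$ and at least as many parameters as observations. If $p$ is the density of $X\theta$, their answer is expressed through
\[
\text{Fisher information: }\ \J=\tfrac1n\E|\nabla\log p(X\theta)|^2,
\qquad
\text{variance: }\ \V=\tfrac1n\E|X\theta|^2 .
\]
The optimal estimator has training error between $\sigma^4/(\V+\sigma^2)$ and $\sigma^4/(\J^{-1}+\sigma^2)$, and any estimator whose training error leaves this interval pays an explicit price in prediction. The upper endpoint is sharp as $\sigma\to0$, and the lower endpoint is sharp as $\sigma\to\infty$.

The original proof converts the training error into the Fisher information of the density of $y$, and then applies the theory of that functional. We show that the conversion can be skipped. The optimal residual is $\E[\eps\mid y]$, the projection of $\eps$ onto the space $\F$ of functions of $y$, and
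\[
\operatorname{span}\{y\}\ \subseteq\ \F\ \subseteq\ \big\{\eps+\sigma^2\nabla\log p(X\theta)\big\}^{\perp}.
\]
The two endpoints are exactly the squared lengths of the projections of $\eps$ onto the two outer spaces. The second inclusion holds because a gradient integrates to zero, and this is the only step of the proof in which anything is differentiated.

\subsection{Related work}

The necessity of memorization was studied by \citet{Feldman20} for classification, and by \citet{CDK22} for linear regression with Gaussian priors. All statements in Section~\ref{sec:main} are due to \citet{CB26}. Their argument, the only proof of the full result that we know of, uses Tweedie's formula, the inequality of \citet{Stam59}, and weak lower semicontinuity of Fisher information \citep[cf.][Prop.~3.1]{BCG14}.

Our ingredients are classical. The identity~\eqref{eq:residual} is the Gaussian case of the score identity of \citet{Blachman65}. Its derivation from the posterior density underlies the inequality of \citet{vT68}, and also appears in \citet[App.~A.1]{DHWD24}. The Pythagorean identities in~\eqref{eq:three} correspond to \citet[Eq.~(27b)]{Rioul11} and \citet[Eq.~(27)]{GWSV11}. In terms of the minimum mean square error (MMSE), the two endpoints are the linear estimation bound \citep[Prop.~15]{GWSV11} and the van Trees bound \citep[App.~3.A]{RS14}. The chain of subspaces merges their usual proofs.

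Expansions of the MMSE at low and high noise are studied by \citet{WV11} and \citet{GWSV11}. At low noise we test against bounded continuous predictors, a standard device for upper semicontinuity of the MMSE \citep[cf.][]{WV12}. At high noise we use the same pointwise limit of the Gaussian kernel as \citet{CB26}. Our contribution is to obtain the whole theorem from a single identity, without invoking any of these results.

\section{Main results}\label{sec:main}

\subsection{Problem setup}\label{sec:setup}

\paragraph{The model and the prior.}
Let $d\ge n\ge1$, and let $X\in\R^{n\times d}$ be a fixed matrix of rank $n$ (a random design is handled by conditioning). We observe
\[
y=X\theta+\sigma\tau,\qquad (\theta,\tau)\sim\pi\times\normal(0,I_n),\qquad \sigma>0 .
\]
We assume that $\pi$ has mean zero, that $X\theta$ has a positive differentiable density $p$, and that $0<\J,\V<\infty$. These are standing assumptions of \citet[Secs.~1, 2.3 and~4]{CB26}. We do not require $\nabla p$ to be continuous, and we make no use of a density for $\pi$ itself.

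\paragraph{The two errors.}
Write $|\cdot|$ for the Euclidean norm. Fix a positive definite $\Sigma\in\R^{d\times d}$ and put $|v|_\Sigma^2=v^\top\Sigma v$. For an estimator $\est=\est(y)$, define
\[
\Train(\est)=\tfrac1n\E|X\est-y|^2,\qquad
\Pred(\est)=\E|\est-\theta|_\Sigma^2,\qquad
\Cost(\est)=\Pred(\est)-\inf_{\widetilde\theta}\Pred(\widetilde\theta).
\]
Cheng and Barber adopt the convention that these errors are finite. Accordingly, $\theta$ and $\est$ are square-integrable in every statement that involves prediction error.

\subsection{Reduction to the Bayes estimator}

Let $\bayes=\E[\theta\mid y]$ and $\lambda_\Sigma=\frac1n\|X\Sigma^{-1/2}\|_{\mathrm{op}}^2$. The following standard comparison is proved in Appendix~\ref{app:compare}.

\begin{proposition}\label{prop:compare}
Every estimator $\est$ satisfies
\[
\Cost(\est)=\E|\est-\bayes|_\Sigma^2\ \ge\ \lambda_\Sigma^{-1}\Big(\sqrt{\Train(\est)}-\sqrt{\Train(\bayes)}\Big)^2 .
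\]
\end{proposition}

\subsection{The Bayes training error}

The substance of the result is the next theorem. We prove it in Appendix~\ref{app:bayes}, using the identity of Section~\ref{sec:residual}.

\begin{theorem}[Cheng and Barber]\label{thm:bayes}
In the setting of Section~\ref{sec:setup}, at every noise level,
\begin{equation}\label{eq:sandwich}
\frac{\sigma^4}{\V+\sigma^2}\ \le\ \Train(\bayes)\ \le\ \frac{\sigma^4}{\J^{-1}+\sigma^2}.
\end{equation}
With $X$ and $\pi$ held fixed, each bound is sharp in one limit:
\begin{align}
\Train(\bayes)&=\frac{\sigma^4}{\J^{-1}+\sigma^2}+o(\sigma^4)=\J\sigma^4+o(\sigma^4) &&\text{as }\sigma\to0,\label{eq:low}\\
\Train(\bayes)&=\frac{\sigma^4}{\V+\sigma^2}+o(1)=\sigma^2-\V+o(1) &&\text{as }\sigma\to\infty.\label{eq:high}
\end{align}
\end{theorem}

\subsection{The tradeoff for an arbitrary estimator}

Denote the lower and upper bounds in~\eqref{eq:sandwich} by $T_-$ and $T_+$.

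\begin{theorem}[Cheng and Barber]\label{thm:main}
In the setting of Section~\ref{sec:setup}, for every $\sigma>0$ and every estimator $\est$,
\begin{align*}
\Train(\est)\ge T_+\quad&\Longrightarrow\quad \Cost(\est)\ge\lambda_\Sigma^{-1}\Big(\sqrt{\Train(\est)}-\sqrt{T_+}\Big)^2,\\
\Train(\est)\le T_-\quad&\Longrightarrow\quad \Cost(\est)\ge\lambda_\Sigma^{-1}\Big(\sqrt{T_-}-\sqrt{\Train(\est)}\Big)^2.
\end{align*}
\end{theorem}

\begin{proof}
By~\eqref{eq:sandwich}, the number $\Train(\bayes)^{1/2}$ lies in $[\sqrt{T_-},\sqrt{T_+}]$. Its distance from $\Train(\est)^{1/2}$ is therefore at least the distance from $\Train(\est)^{1/2}$ to this interval. Now apply Proposition~\ref{prop:compare}.
\end{proof}

Since $T_+\le\J\sigma^4$, memorization is necessary when $\sigma^2\ll\J^{-1}$. Since $T_-\ge\sigma^2-\V$, overfitting is harmful when $\sigma^2\gg\V$.

\section{Examining the residual of the Bayes estimator}\label{sec:residual}

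We work in the Hilbert space of square-integrable random vectors in $\R^n$, with inner product $\langle A,B\rangle=\frac1n\E[A^\top B]$ and norm $\|\cdot\|$. The map $PA=\E[A\mid y]$ is the orthogonal projection onto the subspace $\F$ of functions of $y$. Put
\[
t=\sigma^2,\qquad Z=X\theta,\qquad \eps=\sigma\tau,\qquad S=-\nabla\log p(Z),
\]
so that $y=Z+\eps$. The vectors $Z,S,\tau$ stay fixed as $\sigma$ varies. The noise is centered and independent of $Z$, so
\begin{equation}\label{eq:gram}
\|Z\|^2=\V,\qquad \|S\|^2=\J,\qquad \|\eps\|^2=t,\qquad \langle\eps,Z\rangle=\langle\eps,S\rangle=0 .
\end{equation}
By Bayes' rule, the conditional density of $Z$ given $y$ is proportional to
\[
w_y(z)=p(z)\,e^{-|y-z|^2/(2t)} .
\]

\begin{lemma}\label{lem:residual}
For every $t>0$,
\begin{equation}\label{eq:residual}
y-X\bayes=P\eps=t\,PS .
\end{equation}
Consequently,
\begin{equation}\label{eq:three}
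\Train(\bayes)\ =\ \|P\eps\|^2\ =\ t^2\big(\J-\|S-PS\|^2\big)\ =\ t-\|Z-PZ\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
We have $y=Py=PZ+P\eps$ and $PZ=X\bayes$, which gives the first equality in~\eqref{eq:residual}. For fixed $y$, both $w_y$ and $\nabla w_y$ are integrable, because $\int|\nabla p|=\E|S|<\infty$ and the Gaussian factor and its gradient are bounded. The gradient therefore integrates to zero (Lemma~\ref{lem:gradient}):
\[
0=\int\nabla w_y(z)\,\de z=\int\Big(\frac{y-z}{t}+\nabla\log p(z)\Big)w_y(z)\,\de z .
\]
Dividing by $\int w_y$ gives $P(\eps/t-S)=0$, which completes~\eqref{eq:residual}. For~\eqref{eq:three}, apply Pythagoras' theorem to $S$ and to $\eps$, and note that $\eps-P\eps=PZ-Z$.
\end{proof}

The three expressions in~\eqref{eq:three} yield the three claims of Theorem~\ref{thm:bayes}, in order. The first is bounded by shrinking or enlarging $\F$. The second reduces~\eqref{eq:low} to the fact that $S$ is predictable from $y$ at low noise. The third reduces~\eqref{eq:high} to the fact that $Z$ is unpredictable from $y$ at high noise.

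\section{Discussion}

The table compares the proof of Theorem~\ref{thm:bayes} with that of \citet[Sec.~4.1 and App.~B.2]{CB26}.

\begin{center}
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{0.17\textwidth}p{0.46\textwidth}p{0.27\textwidth}}
\hline
Step & Original proof & This proof\\
\hline
Representation & Tweedie's formula for the density of $y$ & $\int\nabla w_y=0$\\
Lower bound & Cram\'er--Rao bound, by integration by parts & $\operatorname{span}\{y\}\subseteq\F$\\
Upper bound & Stam's inequality, quoted & $\F\subseteq\{\eps-tS\}^\perp$\\
Low noise & Stam's inequality, a variational formula, and weak lower semicontinuity & Predict $S$ by $g(y)$\\
High noise & Limit of the matrix $\E[\bayes\bayes^\top]$, written as an expected ratio of integrals & Bayes' rule and Fatou's lemma\\
\hline
\end{tabular}
\end{center}

Quoting the van Trees and linear estimation bounds would also give~\eqref{eq:sandwich}, but would leave the two limits to separate results. Lemma~\ref{lem:residual} is the computation behind the van Trees bound, and keeping it as an identity gives the limits as well. At high noise, Fatou's lemma removes the need to dominate the posterior mean uniformly in $\sigma$. It also needs only $\V<\infty$, where the original argument uses $\E|\theta|^2<\infty$.

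Because~\eqref{eq:three} is exact, it can also give rates. If $\nabla\log p$ is $L$-Lipschitz, then $\|S-PS\|\le\|S+\nabla\log p(y)\|\le L\sigma$. Hence
\[
0\le\J\sigma^4-\Train(\bayes)\le L^2\sigma^6
\]
in every dimension and at every noise level.

\appendix

\section{Technical lemmas}

We record the two textbook facts that are used in the proof.

\begin{lemma}\label{lem:gradient}
If $w:\R^n\to\R$ is differentiable and $w,\nabla w$ are integrable, then $\int\nabla w=0$.
\end{lemma}

\begin{proof}
On almost every line parallel to a given axis, the restriction $h$ of $w$ and its derivative $h'$ are integrable. The formula $h(b)-h(a)=\int_a^bh'$ holds for every everywhere differentiable function with integrable derivative \citep[Thm.~7.21]{Rudin87}. So $h$ has limits at $\pm\infty$, and they vanish because $h$ is integrable. Thus $\int h'=0$, and Fubini's theorem finishes the proof.
\end{proof}

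\begin{lemma}[{\citealp[Thms.~2.18 and~3.14]{Rudin87}}]\label{lem:dense}
For every Borel probability measure $\mu$ on $\R^n$, the bounded continuous functions are dense in $L^2(\mu)$.
\end{lemma}

\section{Proofs for Section~\ref{sec:main}}

\subsection{Proof of Proposition~\ref{prop:compare}}\label{app:compare}

Since $\est-\bayes$ is a function of $y$ and $\E[\bayes-\theta\mid y]=0$, we have $\Pred(\est)=\Pred(\bayes)+\E|\est-\bayes|_\Sigma^2$. This gives the equality. Next, $\frac1n|Xv|^2\le\lambda_\Sigma|v|_\Sigma^2$ for all $v\in\R^d$, so the triangle inequality gives
\[
\lambda_\Sigma\,\E|\est-\bayes|_\Sigma^2\ \ge\ \|X\est-X\bayes\|^2\ \ge\ \big(\|X\est-y\|-\|X\bayes-y\|\big)^2 .
\]
This is the claimed inequality. \qed

\subsection{Proof of Theorem~\ref{thm:bayes}}\label{app:bayes}

\paragraph{Part I: Both bounds.}
Let $W=\eps-tS$. By~\eqref{eq:residual} we have $PW=0$, so $\operatorname{span}\{y\}\subseteq\F\subseteq W^\perp$. Projecting $\eps$ onto these three subspaces gives
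\[
\frac{\langle\eps,y\rangle^2}{\|y\|^2}\ \le\ \|P\eps\|^2\ \le\ \|\eps\|^2-\frac{\langle\eps,W\rangle^2}{\|W\|^2}.
\]
By~\eqref{eq:gram}, the left side is $t^2/(\V+t)$ and the right side is $t-t^2/(t+t^2\J)=t^2/(\J^{-1}+t)$. This proves~\eqref{eq:sandwich}.

\paragraph{Part II: Low noise.}
Let $g:\R^n\to\R^n$ be bounded and continuous. Since $PS$ is the point of $\F$ nearest to $S$,
\[
\|S-PS\|\ \le\ \|S-g(Z+\sigma\tau)\|\ \longrightarrow\ \|S-g(Z)\|\qquad\text{as }\sigma\to0,
\]
by dominated convergence. As $S$ is a square-integrable function of $Z$, Lemma~\ref{lem:dense} lets us choose $g$ to make the limit arbitrarily small. Hence $\|S-PS\|\to0$, and~\eqref{eq:three} gives $\Train(\bayes)=\J t^2+o(t^2)$. Since $t^2/(\J^{-1}+t)=\J t^2+O(t^3)$, this proves~\eqref{eq:low}.

\paragraph{Part III: High noise.}
For each fixed value of $(Z,\tau)$, Bayes' rule gives
\[
PZ=\frac{\int z\,p(z)\,e^{-|\tau+(Z-z)/\sigma|^2/2}\,\de z}{\int p(z)\,e^{-|\tau+(Z-z)/\sigma|^2/2}\,\de z}
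\ \longrightarrow\ \frac{e^{-|\tau|^2/2}\,\E Z}{e^{-|\tau|^2/2}}=0\qquad\text{as }\sigma\to\infty,
\]
because both integrands are dominated by $(1+|z|)p(z)$. Fatou's lemma now yields $\liminf\|Z-PZ\|^2\ge\|Z\|^2$, while $\|Z-PZ\|\le\|Z\|$ holds for any orthogonal projection. Hence $\|Z-PZ\|^2\to\V$, and~\eqref{eq:three} gives $\Train(\bayes)=t-\V+o(1)$. Since $t^2/(\V+t)=t-\V+O(1/t)$, this proves~\eqref{eq:high}. \qed

\end{document}
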